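\documentclass[11pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{parskip,amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\calA}{\mathcal{A}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\kl}{\operatorname{kl}}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
\renewcommand{\epsilon}{\varepsilon}

\title{A Short Regret Analysis of Policy Optimization\\
with Regularized $Q$-Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

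\begin{document}
\maketitle

\begin{abstract}
We revisit the policy optimization algorithm of Li and Tsuchiya for episodic
tabular Markov decision processes with adversarial losses and bandit feedback.
With horizon $H$, $S$ states, $A$ actions, and $T$ episodes, its regret is with
high probability $\tilde O(\sqrt{HS(H+A)T})$ if the transitions are known and
$\tilde O(HS\sqrt{AT}+S^3A)$ if they are not.
We give a short, self-contained proof of both bounds, keeping the algorithm, its
parameters, the adaptive adversary, and the logarithmic factors.
A tangent-line inequality replaces the second-moment calculation along
trajectories, and one backward recursion proves the occupancy-width bound that
the original analysis imports from earlier work.
The only tail bounds we assume are Markov's inequality and the Chernoff bound.
\end{abstract}

\section{Introduction}
We study the regret of policy optimization in an adversarial Markov decision
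process (MDP) with $S$ states and $A$ actions.
A learner plays $T$ episodes of $H$ steps each.
The losses may change arbitrarily between episodes, and the learner sees only
those on its own trajectory.

Methods that optimize globally over occupancy measures have regret
$\tilde O(\sqrt{HSAT})$ with known transitions \citep{zimin} and
$\tilde O(HS\sqrt{AT})$ with unknown transitions \citep{jin}, up to lower-order
terms.
Policy optimization needs only a local update at each state, but the guarantees
of \citet{luo} for it are $H$ times larger.
\citet{lt} showed that exponential weights on regularized $Q$-functions achieves
$\tilde O(\sqrt{HS(H+A)T})$ and $\tilde O(HS\sqrt{AT})$, respectively.

Their proof follows the analysis of global optimization and has two substantial
parts.
The first is a stability bound, obtained by expanding the second moment of the
loss of an auxiliary trajectory and applying a weighted concentration inequality
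to the result.
The second is a bound on the gap between upper and lower occupancies.
This is a form of the key lemma of \citet{jin}, and it is cited without proof.
We therefore ask:
\begin{center}
\emph{Can these local updates be analyzed by local, one-step inequalities alone?}
\end{center}

\subsection{Contributions of this paper}
We show that they can.
Theorems~\ref{thm:known} and~\ref{thm:unknown} recover the main results of
\citet[Theorems~5.1 and~5.2]{lt} in full, with explicit constants.
The algorithm and the rates are theirs; our contribution is the proof.
It compares both the learner and the best policy with one scalar per episode, the
regularized value $\hat V_t(s_0)$ at the initial state.
Three observations make it short (Table~\ref{tab:comparison}).

First, the stability bound follows from a tangent line to the concave function
$v\mapsto(1-\e^{-\eta v})/\eta$.
No auxiliary trajectory or expansion over pairs of layers is needed.

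Second, $\hat V_t(s_0)$ always lies in $[0,H]$, although the loss estimates can be
as large as $1/\eta$.
We concentrate this scalar directly, so stability is needed only in conditional
expectation.
The weighted concentration inequality drops out of the proof.

Third, the occupancy width, viewed as a function of the starting state, satisfies
a Bellman inequality.
Its higher-order terms are absorbed into a factor $1+S_h/S$ for a layer of size
$S_h$, and these factors have product at most $\e$.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.25}
\caption{Ingredients of the two proofs. IX stands for implicit exploration.}
\label{tab:comparison}
\medskip
\begin{tabularx}{\textwidth}{@{}lXX@{}}
\toprule
Step & \citet{lt} & \textbf{This work}\\
\midrule
Stability & Second moment of an auxiliary trajectory, expanded over pairs of layers
 & A tangent line (Lemma~\ref{lem:sandwich})\\
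Learner's deviation & Azuma--Hoeffding and a cited weighted IX inequality
 & One bound for variables in $[0,H]$\\
Comparator & Flow identity, Bregman divergences, and a cited IX inequality
 & $\pi_{T+1}\le1$ and a scalar IX inequality, proved in Lemma~\ref{lem:penalty}\\
Occupancy width & Cited; the underlying proof expands occupancy differences twice
 & One recursion, proved in Lemma~\ref{lem:width}\\
\bottomrule
\end{tabularx}
\end{table}

\section{Related work}
\paragraph{Adversarial MDPs.}
To our knowledge, the only earlier proof of the two theorems is that of \citet{lt}.
Subsequent papers study other algorithms.
For unknown transitions, \citet{kulkarni} and \citet{levy} obtain leading terms
$\tilde O(H^{5/2}\sqrt{SAT})$ and $\tilde O(H^{7/4}\sqrt{SAT})$ by policy
optimization.
\citet{ltminimax} reach the minimax rate $\tilde O(H\sqrt{SAT})$ by global
optimization, against an oblivious adversary and with a larger additive term; see
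also \citet{zhang}.
For known transitions, \citet{schlisselberg} obtain $\tilde O(H\sqrt{SAT})$ using
variance bonuses.

\paragraph{Regularized $Q$-functions.}
The regularized update goes back to \citet{rawlik} and \citet{azar12}, and
\citet{neu17} connect it to mirror descent.
\citet{kozuno} analyze a related recursion on game trees.
From \citet{lt} we keep the use of $\hat V_t(s_0)$ as an intermediate quantity and
of Jensen's inequality for its exponential.
We also keep their two elementary estimates: occupancy times estimated loss is at
most the visit indicator, and a conditional occupancy is at most the action
probability.
Concentrating a bounded stability term and estimating only its mean is an idea we
recall from the work of \citet{fiegel} on games.
Lemma~\ref{lem:penalty} combines the usual telescoping of exponential weights
\citep{cbl} with the argument of \citet{neu15} for implicit exploration
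\citep{kocak}.

\paragraph{The occupancy width.}
The width bound is due to \citet[Lemma~4]{jin}, and \citet{lt} adapt the version
in \citet[Lemma~E.5]{lancewicki}.
The proof of \citet{jin} expands a difference of occupancies over layers, expands
the resulting conditional occupancies again, and estimates a sum over pairs of
transitions.
We avoid these expansions by adapting the $(1+1/H)$ device of \citet{azar17},
which also appears in the dilated bonuses of \citet{luo}.
The confidence and visit-count estimates that accompany our recursion are standard
\citep[see][]{jin}, and we include their proofs.

\section{Preliminaries}
The states form disjoint nonempty layers $\calS_0,\dots,\calS_H$ of sizes
$S_0,\dots,S_H$, with $\calS_0=\{s_0\}$ and $\calS_H=\{s_H\}$.
Let $h(s)$ be the layer of $s$, let $\calS=\bigcup_{h<H}\calS_h$, and let
$S=|\calS|$.
Thus $H\le S$ and $\sum_{h=1}^HS_h=S$.
The action set $\calA$ has size $A$.
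A \emph{kernel} $p$ assigns to each $(s,a)\in\calS\times\calA$ a distribution
$p(\cdot\mid s,a)$ on $\calS_{h(s)+1}$, and a \emph{policy} $\pi$ assigns to each
$s\in\calS$ a distribution $\pi(\cdot\mid s)$ on $\calA$.

Let $q^{p,\pi}(u\mid s)$ be the probability that a trajectory of $(p,\pi)$ started
at $s$ contains $u\in\calS$, and let
$q^{p,\pi}(u,a)=q^{p,\pi}(u\mid s_0)\pi(a\mid u)$.
The value of a function $f:\calS\times\calA\to\mathbb R$ is
\[
V^{p,\pi}(s;f)=\sum_{u,a}q^{p,\pi}(u\mid s)\,\pi(a\mid u)f(u,a).
\]

Before episode $t$, an adversary who knows the past picks
$\ell_t:\calS\times\calA\to[0,1]$.
The learner picks $\pi_t$ from its past observations, runs it from $s_0$ under the
true kernel $P$, and sees the trajectory and the losses on it.
The regret is
\[
\Reg_T=\sum_{t=1}^TV^{P,\pi_t}(s_0;\ell_t)-L^*,
\qquad L^*=\min_\pi\sum_{t=1}^TV^{P,\pi}(s_0;\ell_t).
\]

\paragraph{Additional notation.}
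Let $\calF_t$ be generated by $\ell_1,\dots,\ell_t$ and the first $t-1$
trajectories, let $\calF_{T+1}$ be the whole history, and put
$\E_t=\E[\,\cdot\mid\calF_t]$.
The indicator that episode $t$ visits $(s,a)$ is $\I_t(s,a)$, so
$\sum_{s,a}\I_t(s,a)=H$ and $\E_t\I_t=q^{P,\pi_t}$.
Products and inequalities of functions on $\calS\times\calA$ are pointwise, and
$\ip fg=\sum_{s,a}f(s,a)g(s,a)$.
We abbreviate one-step averages by
\[
(pU)(s,a)=\sum_{s'\in\calS_{h(s)+1}}p(s'\mid s,a)U(s'),
\qquad
\pi[f](s)=\sum_a\pi(a\mid s)f(s,a),
\]
and use the first notation also when $p$ is not normalized.
The function $V=V^{p,\pi}(\cdot\,;f)$ satisfies $V=\pi[f+pV]$ and $V(s_H)=0$.
Hence, for any $U$ with $U(s_H)=0$, backward induction gives the
\emph{comparison principle}
\begin{equation}\label{eq:compare}
U\le\pi[f+pU]\ \text{ on }\calS
\quad\Longrightarrow\quad
U\le V^{p,\pi}(\cdot\,;f),
\end{equation}
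and likewise with both inequalities reversed.

\subsection{Confidence sets}
If $P$ is known, let $\calP_t=\{P\}$.
Otherwise, let $n_t(s,a)$ be the number of visits to $(s,a)$ before episode $t$,
and let $\hat P_t(\cdot\mid s,a)$ be the empirical law of the next state (uniform
if there are no visits).
Given $\delta\in(0,1)$, put
\[
\iota=\log\frac{SAT}{\delta},
\qquad
\kappa_t(s,a)=\frac{\iota}{\max\{1,n_t(s,a)\}},
\]
and let $\calP_t$ consist of the kernels $p$ such that, entry by entry,
\begin{equation}\label{eq:conf}
|p-\hat P_t|\le2\sqrt{\hat P_t\kappa_t}+\tfrac{14}{3}\kappa_t .
\end{equation}
\citet{lt} also cap the radius at $1$, which gives the same set.
In both settings, $\calP_t$ is a product of nonempty compact sets, one for each
$(s,a)$.
Let $\calE$ be the event that $P\in\calP_t$ for all $t\le T$.
Appendix~\ref{app:conf} derives the following from the Chernoff bound.

\begin{lemma}\label{lem:conf}
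Let $P$ be unknown and $\delta\le1/4$.
With probability at least $1-\delta$, the event $\calE$ occurs and, for all
$t\le T$ and $p,p'\in\calP_t$, entry by entry,
\[
|p-p'|\le\epsilon_t:=4\sqrt{P\kappa_t}+18\kappa_t .
\]
\end{lemma}

Let $\overline q_t(u\mid s)$ and $\underline q_t(u\mid s)$ be the maximum and
minimum of $q^{p,\pi_t}(u\mid s)$ over $p\in\calP_t$.
Define $\overline q_t(u,a)$ and $\underline q_t(u,a)$ in the same way from
$q^{p,\pi_t}(u,a)$.
The \emph{occupancy width} from $s$ is
\[
W_t(s)=\sum_{u\in\calS}\bigl(\overline q_t(u\mid s)-\underline q_t(u\mid s)\bigr)
\in[0,S].
\]
In particular, $W_t(s_H)=0$ and
$W_t(s_0)=\sum_{u,a}(\overline q_t(u,a)-\underline q_t(u,a))$.

\section{Regularized \texorpdfstring{$Q$}{Q}-functions}
Fix $\eta>0$.
The regularized functions of a kernel $p$, a policy $\pi$, and a loss $f\ge0$ are
given by
\[
\tilde V(s_H)=0,\qquad
\tilde Q=f+p\tilde V,\qquad
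\tilde V=-\frac1\eta\log\pi\bigl[\e^{-\eta\tilde Q}\bigr].
\]
Both are nonnegative by backward induction.
The next lemma places $\tilde V$ between two ordinary value functions.

\begin{lemma}\label{lem:sandwich}
For every state $s$,
\[
V^{p,\pi}\bigl(s;f-\eta f\tilde Q\bigr)\le\tilde V(s)\le V^{p,\pi}(s;f).
\]
\end{lemma}

\begin{proof}
Jensen's inequality gives $\tilde V\le\pi[\tilde Q]=\pi[f+p\tilde V]$, and
\eqref{eq:compare} yields the upper bound.

For the lower bound, let $\varphi(v)=(1-\e^{-\eta v})/\eta$.
This function is concave, with $\varphi(0)=0$, $\varphi(v)\le v$, and
$\varphi'(v)\ge1-\eta v$.
The tangent line at $\tilde Q$, followed by Jensen's inequality, gives
\[
\varphi(\tilde V)=\pi\bigl[\varphi(\tilde Q)\bigr]
\ge\pi\bigl[f\varphi'(\tilde Q)+\varphi(p\tilde V)\bigr]
\ge\pi\bigl[f-\eta f\tilde Q+p\,\varphi(\tilde V)\bigr].
\]
Apply the reversed form of \eqref{eq:compare} to $\varphi(\tilde V)$, which is at
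most $\tilde V$.
\end{proof}

\section{Main algorithm}
\subsection{Algorithm design}
We recall Algorithm~1 of \citet{lt}.
Both of their theorems set its exploration rate equal to the learning rate $\eta$,
so we use one symbol for the two.
The policy $\pi_1$ is uniform.
After playing $\pi_t$, the algorithm computes
\begin{gather}
\hat\ell_t=\frac{\I_t\ell_t}{\overline q_t+\eta},\label{eq:estimator}\\
\hat V_t(s_H)=0,\qquad
\hat Q_t=\hat\ell_t+\min_{p\in\calP_t}p\hat V_t,\qquad
\hat V_t=-\frac1\eta\log\pi_t\bigl[\e^{-\eta\hat Q_t}\bigr],\label{eq:backup}\\
\pi_{t+1}(a\mid s)=\pi_t(a\mid s)\,\e^{\eta(\hat V_t(s)-\hat Q_t(s,a))}.
\label{eq:update}
\end{gather}
The recursion \eqref{eq:backup} runs from the last layer to the first, with a
separate minimum for each $(s,a)$.

\subsection{Regret upper bounds}

\begin{theorem}\label{thm:known}
Let $P$ be known and $\eta=\sqrt{\frac{H\log(SA/\delta)}{S(H+A)T}}$.
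With probability at least $1-2\delta$,
\[
\Reg_T\le5\sqrt{HS(H+A)T\log(SA/\delta)} .
\]
\end{theorem}

\begin{theorem}\label{thm:unknown}
Let $P$ be unknown and $\eta=\sqrt{\frac{H\iota}{S(H+A)T}}$, where
$\iota=\log(SAT/\delta)$.
With probability at least $1-4\delta$,
\[
\Reg_T\le52\,HS\sqrt{AT\iota}+1200\,S^3A\iota^2 .
\]
\end{theorem}

These imply the statements of \citet{lt}, which have unspecified constants,
failure probabilities $3\delta$ and $9\delta$, and a further term
$H^2\log(SA/\delta)$ in the first bound.

\subsection{Regret analysis}
Inserting $\hat V_t(s_0)$ and its conditional mean gives
\[
\Reg_T=
\underbrace{\sum_{t}\bigl(V^{P,\pi_t}(s_0;\ell_t)-\E_t\hat V_t(s_0)\bigr)}_{\textsc{Bias}}
+\underbrace{\sum_{t}\bigl(\E_t\hat V_t(s_0)-\hat V_t(s_0)\bigr)}_{\textsc{Noise}}
+\underbrace{\sum_{t}\hat V_t(s_0)-L^*}_{\textsc{Penalty}} .
\]
The first lemma bounds the terms of \textsc{Bias}.
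It also supplies the range needed to control \textsc{Noise}.

\begin{lemma}[Bound on \textsc{Bias}]\label{lem:bias}
For every $t$, we have $0\le\hat V_t(s_0)\le H$.
If $P\in\calP_t$, then
\[
V^{P,\pi_t}(s_0;\ell_t)-\E_t\hat V_t(s_0)\le W_t(s_0)+\eta S(2A+H).
\]
\end{lemma}

\begin{proof}
Since $\calP_t$ is a product, the minimizing rows in \eqref{eq:backup} form a
kernel $p\in\calP_t$, and $\hat Q_t,\hat V_t\ge0$ are the regularized functions of
$(p,\pi_t,\hat\ell_t)$.
We have
$\underline q_t\hat\ell_t\le q^{p,\pi_t}\hat\ell_t\le\overline q_t\hat\ell_t\le\I_t$
by \eqref{eq:estimator}, so Lemma~\ref{lem:sandwich} at $s_0$ gives
\begin{equation}\label{eq:root}
\ip{\underline q_t}{\hat\ell_t}-\eta\ip{\I_t}{\hat Q_t}\le\hat V_t(s_0)\le H .
\end{equation}
As $q^{p,\pi_t}(u\mid s)\le1$, the same lemma bounds $\hat V_t$ at every state by
$M_t=\sum_{u,a}\pi_t(a\mid u)\hat\ell_t(u,a)$.
Hence $\hat Q_t\le\hat\ell_t+M_t$.
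The kernel $p$, which depends on episode $t$, is not used again.

If $P\in\calP_t$, then
$\E_t\hat\ell_t=q^{P,\pi_t}\ell_t/(\overline q_t+\eta)\le1$.
Therefore
\begin{align*}
\E_t\ip{\I_t}{\hat Q_t}
&\le\sum_{s,a}\E_t\hat\ell_t(s,a)+H\,\E_tM_t\le SA+HS,\\
V^{P,\pi_t}(s_0;\ell_t)-\E_t\ip{\underline q_t}{\hat\ell_t}
&=\ip{\overline q_t+\eta-\underline q_t}{\E_t\hat\ell_t}\le W_t(s_0)+\eta SA .
\end{align*}
Taking conditional expectations in \eqref{eq:root} finishes the proof.
\end{proof}

For the comparator, we sum over episodes before applying the comparison principle.

\begin{lemma}[Bound on \textsc{Penalty}]\label{lem:penalty}
Outside an event of probability at most $\delta$, on $\calE$ we have
\[
\textup{\textsc{Penalty}}\le\frac{2H}{\eta}\log\frac{SA}{\delta}.
\]
\end{lemma}

\begin{proof}
Fix $t$ and $(s,a)$, and write $q=q^{P,\pi_t}(s,a)$ and $\ell=\ell_t(s,a)$.
If $P\in\calP_t$ and $q>0$, then $y/(1+y)\le\log(1+y)$ gives
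\[
\frac{\eta\ell}{\overline q_t(s,a)+\eta}
\le\frac{\eta\ell}{q+\eta\ell}\le\log\Bigl(1+\frac{\eta\ell}{q}\Bigr),
\qquad\text{so}\qquad
\E_t\e^{\eta\hat\ell_t(s,a)}\le1+\eta\ell\le\e^{\eta\ell}.
\]
The last bound is trivial if $q=0$.
Put $c=\eta^{-1}\log(SA/\delta)$.
Apply Lemma~\ref{lem:conc}(a) to
$\eta\,\mathbf 1\{P\in\calP_t\}(\hat\ell_t-\ell_t)(s,a)$, whose indicator is
$\calF_t$-measurable, and take a union bound over $(s,a)$.
Outside an event of probability at most $\delta$, on $\calE$ we get
$\sum_t\hat\ell_t\le\sum_t\ell_t+c$ at every pair.

The update \eqref{eq:update} telescopes to
\[
\sum_t\bigl(\hat V_t(s)-\hat Q_t(s,a)\bigr)
=\frac1\eta\log\frac{\pi_{T+1}(a\mid s)}{\pi_1(a\mid s)}\le\frac{\log A}{\eta}\le c .
\]
On $\calE$ we also have $\hat Q_t\le\hat\ell_t+P\hat V_t$.
Thus $U=\sum_t\hat V_t$ satisfies
\[
U(s)\le\sum_t\ell_t(s,a)+2c+(PU)(s,a)\qquad\text{for all }(s,a).
\]
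By \eqref{eq:compare}, $U(s_0)\le\sum_tV^{P,\pi}(s_0;\ell_t)+2Hc$ for every policy
$\pi$.
\end{proof}

The width is zero when $P$ is known, so the last lemma is needed only for
Theorem~\ref{thm:unknown}.

\begin{lemma}[Occupancy width]\label{lem:width}
Let $P$ be unknown and $\delta\le1/4$.
With probability at least $1-2\delta$, the event $\calE$ occurs and
\[
\sum_tW_t(s_0)\le44\,HS\sqrt{AT\iota}+1200\,S^3A\iota^2 .
\]
\end{lemma}

\begin{proof}
\emph{The recursion.}
Suppose that the event of Lemma~\ref{lem:conf} occurs.
Fix $t$ and $u\in\calS$, and write $\underline r\le r\le\overline r$ for the
functions $\underline q_t(u\mid\cdot)$, $q^{P,\pi_t}(u\mid\cdot)$, and
$\overline q_t(u\mid\cdot)$.
Given $s$ with $h(s)<h(u)$, let $p,p'\in\calP_t$ attain $\overline r(s)$ and
$\underline r(s)$.
Conditioning on the first step, we have at $s$
\begin{align*}
\overline r-\underline r
\le\pi_t\bigl[p\overline r-p'\underline r\bigr]
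&=\pi_t\bigl[p(\overline r-r)+p'(r-\underline r)+(p-p')r\bigr]\\
&\le\pi_t\bigl[(P+\epsilon_t)(\overline r-\underline r)+\epsilon_tr\bigr].
\end{align*}
The resulting inequality also holds if $h(s)\ge h(u)$, since its left side is then
zero.
Summing over $u$ and using $\sum_uq^{P,\pi_t}(u\mid\cdot)\le H$ gives
\begin{equation}\label{eq:recursion}
W_t\le\pi_t\bigl[PW_t+\epsilon_tW_t+H\epsilon_t\mathbf 1\bigr].
\end{equation}
Consider a pair whose next layer has $m\le S$ states.
By the AM--GM inequality, $\epsilon_t\le\frac mSP+22\frac Sm\kappa_t$.
This and $W_t\le S$ give the first bound below, and Cauchy--Schwarz gives the
second:
\[
\epsilon_tW_t\le\frac mSPW_t+22S^2\kappa_t,
\qquad
H\epsilon_t\mathbf 1\le4H\sqrt{m\kappa_t}+18S^2\kappa_t .
\]
On layer $h$, inequality \eqref{eq:recursion} therefore implies
\[
W_t\le\pi_t\Bigl[b_t+\Bigl(1+\frac{S_{h+1}}{S}\Bigr)PW_t\Bigr],
\qquad
b_t:=4H\sqrt{S_{h+1}\kappa_t}+40S^2\kappa_t .
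\]
Since $b_t\ge0$ and $\prod_{h=1}^H(1+S_h/S)\le\e$, backward induction yields
\begin{equation}\label{eq:width}
W_t(s_0)\le\e\,V^{P,\pi_t}(s_0;b_t)=\e\,\E_tX_t,
\qquad X_t:=\ip{\I_t}{b_t}.
\end{equation}

\emph{Counting visits.}
This step does not use the event of Lemma~\ref{lem:conf}.
Note that $\iota\ge1$.
If $(s,a)$ is visited $N=N(s,a)$ times in total, then $\max\{1,n_t(s,a)\}$ runs
through the first $N$ terms of $1,1,2,3,\dots$ at these visits.
Their inverse square roots sum to at most $2\sqrt N$, and their inverses to at most
$2+\log T\le3\iota$.
Each layer is visited $T$ times, so $\sum_{s,a}S_{h(s)+1}N(s,a)=ST$.
By Cauchy--Schwarz,
\[
\sum_tX_t\le8H\sqrt\iota\sum_{s,a}\sqrt{S_{h(s)+1}N(s,a)}+120S^3A\iota^2
\le8HS\sqrt{AT\iota}+120S^3A\iota^2 .
\]
Also $0\le X_t\le44S^3\iota$, because $\kappa_t\le\iota$ and $H\le S$.
Lemma~\ref{lem:conc}(b) with $\lambda=1/2$ gives
$\sum_t\E_tX_t\le2\sum_tX_t+176S^3\iota^2$ with probability at least $1-\delta$.
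The claim follows from \eqref{eq:width} and a union bound, as $16\e\le44$ and
$416\e\le1200$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:known} and~\ref{thm:unknown}]
Since $\hat V_t(s_0)\in[0,H]$, Lemma~\ref{lem:conc}(b) with $\lambda=\eta$ gives
$\textsc{Noise}\le\eta HT+(H/\eta)\log(1/\delta)$ with probability at least
$1-\delta$.
Add the bounds of Lemmas~\ref{lem:bias} and~\ref{lem:penalty}.
Outside an event of probability at most $2\delta$, on $\calE$ we obtain
\begin{equation}\label{eq:master}
\Reg_T\le2\eta S(H+A)T+\frac{3H}{\eta}\log\frac{SA}{\delta}+\sum_tW_t(s_0).
\end{equation}
If $P$ is known, then $\calE$ is certain and $W_t=0$, and substituting $\eta$
proves Theorem~\ref{thm:known}.

If $P$ is unknown, we may assume $\delta\le1/4$, as the claim is otherwise vacuous.
The first two terms of \eqref{eq:master} sum to at most
$5\sqrt{HS(H+A)T\iota}\le8HS\sqrt{AT\iota}$, using $H+A\le2HA$.
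Lemma~\ref{lem:width} and a union bound prove Theorem~\ref{thm:unknown}.
\end{proof}

\section{Conclusion}
The tabular regret bounds of \citet{lt} follow from one-step Bellman inequalities
for the regularized value, its sum over episodes, and the occupancy width.
Inequality \eqref{eq:master} uses only that $\calP_t$ is an $\calF_t$-measurable
product of nonempty compact sets.
It can therefore also replace the common regret bound in their extension to
linear-mixture MDPs.
That extension needs its own confidence and width estimates, which we have not
reproved.

\section*{AI use statement}
This paper, including its proofs, was written by the AI model Claude.

\appendix

\section{Proof deferred from Section 3}\label{app:conf}

\begin{proof}[Proof of Lemma~\ref{lem:conf}]
Let $y$ be the mean of $n$ independent Bernoulli variables with parameter $x$, and
let $\kl$ be the binary relative entropy.
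The Chernoff bound \citep[Theorem~1]{hoeffding}, applied to both tails, gives
$\Pr(n\kl(y,x)>z)\le2\e^{-z}$ for $z>0$.
Since $\partial_y^2\kl(y,x)\ge1/y$, Taylor's theorem gives
$\kl(y,x)\ge(y-x)^2/(2\max\{x,y\})$ for $0<x<1$; otherwise $y=x$ almost surely.
Taking $z=2\iota$ and $\kappa=\iota/n$, we have
\begin{equation}\label{eq:chernoff}
(y-x)^2\le4\kappa\max\{x,y\}
\end{equation}
except with probability at most $2\e^{-2\iota}$.

We may generate the successors of each pair $(s,a)$ from an i.i.d.\ sequence,
revealing its $j$th term at the $j$th visit.
A union bound over at most $S^2A$ triples and $T$ sample sizes costs
$2S^2AT\e^{-2\iota}\le2\delta^2\le\delta$.
On the remaining event, \eqref{eq:chernoff} holds for all $t,s,a,s'$ with
$x=P(s'\mid s,a)$, $y=\hat P_t(s'\mid s,a)$, and $\kappa=\kappa_t(s,a)$.
For unvisited pairs it is automatic, because $\kappa=\iota\ge1$.

Using $\max\{x,y\}\le y+|y-x|$ in \eqref{eq:chernoff} gives
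$|y-x|\le2\sqrt{y\kappa}+4\kappa$, so $P\in\calP_t$.
Using $\max\{x,y\}\le(\sqrt x+\sqrt y)^2$ instead gives
$\sqrt y\le\sqrt x+2\sqrt\kappa$.
The radius in \eqref{eq:conf} is thus at most $2\sqrt{x\kappa}+9\kappa$, and two
members of $\calP_t$ differ in this entry by at most twice that.
\end{proof}

\section{Concentration inequalities}

\begin{lemma}\label{lem:conc}
Let $X_t$ be $\calF_{t+1}$-measurable for $t\le T$, and let $\delta\in(0,1)$.
\begin{enumerate}
\item[\textup{(a)}] If $\E_t\e^{X_t}\le1$ for all $t$, then
$\sum_tX_t\le\log(1/\delta)$ with probability at least $1-\delta$.
\item[\textup{(b)}] Let $R,\lambda>0$ be constants. If $0\le X_t\le R$ for all $t$,
then with probability at least $1-\delta$,
\[
(1-\lambda)\sum_t\E_tX_t\le\sum_tX_t+\frac R\lambda\log\frac1\delta .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
In (a), iterated conditioning gives $\E\exp(\sum_tX_t)\le1$, and Markov's
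inequality applies.
For (b), every $x\in[0,1]$ satisfies
$\e^{-\lambda x}\le1-\lambda x+\lambda^2x^2\le1-\lambda(1-\lambda)x$.
Hence $\E_t\e^{-\lambda X_t/R}\le\exp(-\lambda(1-\lambda)\E_tX_t/R)$, and we apply
(a) to $\frac\lambda R\bigl((1-\lambda)\E_tX_t-X_t\bigr)$.
\end{proof}

\end{document}
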